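# Scalable Exact Output Synchronization of Discrete-Time Multi-Agent Systems by Linear Protocols: Admissible Sets of Known Frequencies and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which sets of known disturbance frequencies allow scalable exact output synchronization, and how fast it can be reached. The agents are identical, non-introspective, at most weakly unstable, right-invertible and minimum-phase. They run identical linear protocols, possibly time-varying and with growing memory, which exchange a fixed number of scalars per step over an unknown weighted directed graph. For a finite exosystem, we find the exact optimal worst-case rate on slowly mixing graphs for every number of scalars. For a compact frequency set that avoids the agent's eigenvalues and is visible in the output, exact synchronization is possible if and only if the set has Lebesgue measure zero, and then one scalar suffices. Exponential synchronization is possible if and only if the set is finite. For a regular set of dimension $0<\alpha<1$, the optimal error decay is $\exp(-\Theta(k^{(1-\alpha)/(2-\alpha)}))$, and the optimal worst-case settling time is of order $\tau^{1/(1-\alpha)}$, where $\tau$ is the mixing time of the graph.

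## 1 Introduction

Synchronization of multi-agent systems (MAS) asks agents to agree on an output by using relative measurements. A protocol tuned to one network may lose stability on a larger one [2]. Scale-free protocols avoid this fragility because they are designed from the agent model alone [3].

Under general disturbances, scale-free designs give approximate synchronization; see [3] and the recent adaptive protocols in [4]. Exact synchronization is available when the frequencies are known. Liu, Zhang, Saberi and Stoorvogel [1] achieve it for discrete-time agents of order $n$ and an exosystem of order $n_\omega$. Their homogeneous protocol exchanges $n+n_\omega$ scalars per step, so its communication grows with the number of frequencies. This raises two questions. Is that much communication needed? How large can the set of frequencies be?

For a single loop, infinitely many frequencies are treated in repetitive control and infinite-dimensional regulation [5, 6]. A stable time-invariant loop cannot reject a whole band, since its sensitivity function is analytic. Time-varying filters escape this obstruction, because a signal with a spectral gap can be predicted with exponentially small error [7, 8].

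In networks, Van Scoy, Freeman and Lynch [9] combine prediction with repeated averaging to track averages of bandlimited signals with a small nonzero error; see also [10]. In online optimization, the order of the internal model is known to limit the rate of time-invariant methods (see [11] and the references therein). To our knowledge, these works answer neither question.

In this paper, we answer both questions for homogeneous MAS with non-introspective agents, under Assumptions 1 and 2 below. The protocols are linear, may be time-varying, and exchange $q$ scalars per step.

- **Finite exosystems.** On graphs with consensus rate at most $\rho$, the best worst-case rate is $\rho^\kappa$ for $\rho$ near one, with an explicit $\kappa\le1$. Matching the rate of [1] requires exactly one scalar for each observable mode on the unit circle (Theorem 1).
- **General compact sets.** One scalar suffices for every frequency set of measure zero. No finite $q$ suffices for a set of positive measure, and none gives exponential convergence for an infinite set (Theorem 2).
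- **Speed.** For regular fractal sets, we give matching upper and lower bounds on the error decay and on the settling time (Theorem 3).

Our second protocol borrows the idea of predicting and then averaging from [9]. The lower bounds combine the polynomial-degree method for iterative solvers [12] with a count of degrees of freedom in the spirit of Landau [13].

### Notations

The unit circle is $\mathbb T$, the normalized Lebesgue measure of $\Omega\subset\mathbb T$ is $|\Omega|$, and $x_+=\max\{x,0\}$. The positive constants $c,c',c_0,\dots$, and the constants implied by $\lesssim$, depend only on the agent and disturbance models.

A weighted graph $\mathcal G$ has $N\ge2$ nodes and weights $a_{ij}\ge0$ with $a_{ii}=0$. Node $i$ has a bound $\bar d_{\rm in}(i)\ge\sum_ja_{ij}$. As in [1], $D=[d_{ij}]$ is the row stochastic matrix with $d_{ij}=a_{ij}/(1+\bar d_{\rm in}(i))$ for $j\ne i$. We put $\mathcal L=I-D$. These matrices act on the agent index of a family $v=(v_1,\dots,v_N)$, and $\operatorname{diam}v=\max_{i,j}|v_i-v_j|$.

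**Definition 1.** *Let $\mathbb G$ be the set of weighted graphs of any size that contain a directed spanning tree. For $\mathcal G\in\mathbb G$, the consensus rate $\rho(\mathcal G)$ is the largest modulus of an eigenvalue of $D$ other than $1$. The mixing time $\tau(\mathcal G)$ is the least $j$ with*
$$\beta(j):=\tfrac12\max_{i,i'}\sum_l|(D^j)_{il}-(D^j)_{i'l}|\le\tfrac12 .$$

It is standard [14] that $\rho(\mathcal G)<1$, that $\beta$ is submultiplicative, and that $\beta(j)$ and $\|D^j\mathcal L\|$ are $O(\rho'^j)$ for every $\rho'>\rho(\mathcal G)$. In particular,
$$\operatorname{diam}(D^jv)\le2\beta(j)\max_i|v_i|\le4\cdot2^{-j/\tau(\mathcal G)}\max_i|v_i|.\tag{1}$$

## 2 Scalable output synchronization with finitely many known frequencies

### 2.1 Problem formulation

The agents are
$$x_i(k+1)=Ax_i(k)+Bu_i(k)+E\omega_i(k),\qquad y_i(k)=Cx_i(k)+G\omega_i(k),\tag{2}$$
with $x_i\in\mathbb R^n$ and $y_i\in\mathbb R^p$. In this section $\omega_i(k+1)=S\omega_i(k)$, where $\omega_i\in\mathbb R^{n_\omega}$ and all eigenvalues of $S$ lie on $\mathbb T$.

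Agent $i$ sends $\eta_i\in\mathbb R^q$ and receives $\zeta_i=(\mathcal Ly)_i$ and $\hat\zeta_i=(\mathcal L\eta)_i$. A *protocol* has the form
$$\begin{aligned}x_{i,c}(k+1)&=A_c(k)x_{i,c}(k)+B_c(k)\zeta_i(k)+C_c(k)\hat\zeta_i(k),\qquad x_{i,c}(0)=0,\\ u_i(k)&=F_c(k)x_{i,c}(k),\qquad \eta_i(k)=M_c(k)x_{i,c}(k).\end{aligned}\tag{3}$$
The matrices are the same for all agents and all graphs. They need not be bounded, and the dimension of $x_{i,c}(k)$ may grow. Thus $(u_i(k),\eta_i(k))$ is an arbitrary linear function of the signals received before time $k$. Constant matrices give the class used in [1].

Let $e_{\mathcal G}(k)$ be the supremum of $\operatorname{diam}y(k)$ over $|x_i(0)|,|\omega_i(0)|\le1$, and define the rate
$$R(\mathcal G)=\limsup_{k\to\infty}e_{\mathcal G}(k)^{1/k}.$$

**Problem 1.** *Given $q\ge0$ and $0<\rho<1$, find a protocol (3) that minimizes the supremum of $R(\mathcal G)$ over all $\mathcal G\in\mathbb G$ with $\rho(\mathcal G)\le\rho$.*

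We use the following part of the assumptions of [1].

**Assumption 1.**

- *A1.1 The eigenvalues of $A$ lie in the closed unit disc.*
- *A1.2 $(C,A,B)$ is right-invertible, and its invariant zeros lie in the open unit disc.*

Consider the observable part of the pair $\big((C\ \ G),\left(\begin{smallmatrix}A&E\\0&S\end{smallmatrix}\right)\big)$. Let $r$ be the number of its eigenvalues on $\mathbb T$, counted with multiplicity. We exclude the trivial case $r=0$. Let $\rho_s<1$ be the largest modulus of its other eigenvalues, or $0$ if there are none. The output of agent $i$ under $u_i=0$ is
$$y_i^0(k)=\Psi(k)\theta_i+y_i^s(k),\qquad\Psi(k)=C_0A_0^k.\tag{4}$$
Here $(C_0,A_0)$ is observable of order $r$, the eigenvalues of $A_0$ lie on $\mathbb T$, and $y_i^s(k)=O(\rho'^k)$ for every $\rho'>\rho_s$.

### 2.2 Protocol design for finitely many frequencies

The design has three steps. Step 1 turns the outputs into additional communication channels. Step 2 uses a channel to perform one consensus step on one mode. Step 3 shares the channels among the modes.

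**Step 1: Designing a pre-compensator to decouple the outputs**

All filters start from rest. The numerator of $C(zI-A)^{-1}B$ is a polynomial matrix in $z^{-1}$, and its Smith form gives
$$C(zI-A)^{-1}B=U\,\big(\operatorname{diag}(z^{-\ell_\iota}n_\iota)\ \ 0\big)\,V .$$
Here $U^{\pm1}$ and $V^{\pm1}$ are polynomial in $z^{-1}$, the $n_\iota$ are biproper rational functions, and $\ell_1,\dots,\ell_p\ge1$ are the orders of the infinite zeros. The pre-compensator
$$u_i=V^{-1}\begin{pmatrix}\operatorname{diag}(1/n_\iota)\\0\end{pmatrix}v_i$$
is causal, and it is stable by A1.2. Let a tilde denote filtering by $U^{-1}$. Then, componentwise,
$$\tilde y_i^\iota(k)=\tilde y_i^{0,\iota}(k)+v_i^\iota(k-\ell_\iota),\tag{5}$$
and agent $i$ can compute $(\mathcal L\tilde y)_i=U^{-1}\zeta_i$.

We call the $p+q$ components of $(\tilde y_i,\eta_i)$ *channels*. The *latency* of channel $\iota$ is $t_\iota=\ell_\iota+1$ for $\iota\le p$ and $t_\iota=1$ otherwise. Put $\bar t=\max_\iota t_\iota$.

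Under any protocol, the controlled part of channel $\iota$ at time $k$ depends only on signals received up to time $k-t_\iota$. By (5), it can be any linear function of these signals.

**Step 2: Performing consensus steps with relative information**

Suppose that $\theta\in\mathbb R^N$ is unknown, but each agent knows its entry of $g^0=\mathcal L\theta$. In one *hop*, the agents send $g^j$, receive $\mathcal Lg^j$, and set $g^{j+1}=g^j-\mathcal Lg^j$. This is Richardson iteration. After $j$ hops each agent knows its entries of
$$g^j=D^j\mathcal L\theta,\qquad(I-D^j)\theta=\sum_{l<j}g^l,\qquad\mathcal L(I-D^j)\theta=g^0-g^j.\tag{6}$$

The agents stay idle for the first $n+n_\omega$ samples. These samples determine the whole signal $(\mathcal Ly^0)_i$ and the vector $(\mathcal L\theta)_i$ from (4). Let $\theta^b\in\mathbb R^N$ collect the $b$-th entries of the $\theta_i$, and let $\Psi_b$ be the $b$-th column of $\Psi$. The agents then choose $v_i$ so that
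$$\tilde y(k)=\tilde y^0(k)-\sum_{b=1}^r\tilde\Psi_b(k)(I-D^{j_b(k)})\theta^b+m(k).\tag{7}$$
Here $j_b(k)$ is the number of hops completed on $\theta^b$ by time $k-\bar t$, and $m(k)$ holds the messages sent through the output channels. By (6), each agent recovers its entry of $\mathcal Lm(k)$ from $\mathcal L\tilde y(k)$. Hence all $p+q$ channels can carry hops.

**Step 3: Scheduling the channels**

Split channel $\iota$ into $t_\iota$ *lanes* according to the residue of $k$ modulo $t_\iota$. A mode that occupies such a lane makes hops at *speed* $1/t_\iota$. Add idle lanes of speed zero if there are fewer than $r$ lanes. Order the speeds as $s_1\ge s_2\ge\cdots$ and define
$$\kappa=\frac{s_1+\dots+s_r}{r}.\tag{8}$$

Use rounds of lengths $1,2,3,\dots$. Assign the $r$ modes to the $r$ fastest lanes, and shift the assignment cyclically after each round. Leave the first $\bar t$ steps of each round idle.

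In $r$ consecutive rounds starting with round $l$, each mode makes $\kappa rl-O(1)$ hops in $rl+O(1)$ steps. Therefore
$$j_b(k)\ge\kappa k-O(\sqrt k).\tag{9}$$

**Theorem 1.** *Consider the MAS (2) with the exosystem above, and let Assumption 1 hold.*

1. *The protocol of Steps 1–3 achieves $R(\mathcal G)\le\max\{\rho_s,\rho(\mathcal G)^\kappa\}$ for every $\mathcal G\in\mathbb G$.*
2. *Every protocol (3) satisfies $\sup\{R(\mathcal G):\rho(\mathcal G)\le\rho\}\ge\rho^\kappa$ for every $\rho\in(0,1)$.*

*Thus one protocol solves Problem 1 for all $\rho$ with $\rho^\kappa\ge\rho_s$, and the optimal value is $\rho^\kappa$.*

All lower bounds in this paper rest on three lemmas, which are proved in Appendices A–C.

**Lemma 1.** *For $|\nu|<\rho<1$ there is a graph $\mathcal G_\nu\in\mathbb G$ with $\rho(\mathcal G_\nu)\le\rho$ and $\beta(1)\le\rho$, and a vector $w$ with $Dw=\nu w$, $w_1=1$, $w_N=0$ and $|w_i|\le1$.*

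Given a protocol, close the loop of a single agent by $\zeta=(1-\nu)y$ and $\hat\zeta=(1-\nu)\eta$. Write $y=\Phi(\nu)y^0$ for the resulting linear map, so that $\Phi(1)=I$. If agent $i$ of $\mathcal G_\nu$ has $w_i$ times the initial state and disturbance of this single agent, then all its signals are multiplied by $w_i$. Hence
$$y_1-y_N=\Phi(\nu)y^0.\tag{10}$$
Complex data are handled by taking real and imaginary parts.

**Lemma 2.** *Let $y^{0,1},\dots,y^{0,h}$ be signals, and let $f_1,\dots,f_h$ be linear functionals of the output samples at times $0,\dots,K-1$. Then $\det[f_a(\Phi(\nu)y^{0,b})]$ is a polynomial in $\nu$. For every $s\ge0$ its degree is at most*
$$K\Big(hs+\sum_{\iota=1}^{p+q}(1-st_\iota)_+\Big).$$
*In particular, the degree is at most $(p+q)K$, whatever the value of $h$.*

**Lemma 3.** *Let $\Delta_K$ be polynomials of degree at most $\gamma K$ with $\Delta_K(1)=1$, and let $0<\rho<1$.*

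- *(a) For each $K$, $\max_{|\nu|=\rho}|\Delta_K(\nu)|\ge\rho^{\gamma K}$.*
- *(b) If $\Delta_K$ is given for all large $K$ and $0<\vartheta<\rho^\gamma$, there is one $\nu$ with $|\nu|<\rho$ such that $|\Delta_K(\nu)|>\vartheta^K$ for infinitely many $K$.*

*The proof of Theorem 1.* By (4) and (7),
$$\tilde y(k)=\tilde y^s(k)+\sum_b\tilde\Psi_b(k)D^{j_b(k)}\theta^b+m(k).$$
Each message in $m(k)$ has the form $D^j\mathcal L\theta^b$ with $j\ge j_b(k)$. The signal $\tilde\Psi$ grows at most polynomially, and $U$ has a finite impulse response. Part 1 now follows from (9) and the decay of $\beta(j)$ and $D^j\mathcal L$.

For part 2, take the columns of $\Psi$ as the signals in Lemma 2. By observability, a fixed matrix applied to the samples at times $K-r,\dots,K-1$ gives a map $f$ with $f(\Psi)=A_0^{K-r}$. Put
$$\Delta_K(\nu)=\det f(\Phi(\nu)\Psi)\big/\det A_0^{K-r}.$$
Then $\Delta_K(1)=1$. Lemma 2 with $s=s_r$ gives
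$$\deg\Delta_K\le K\Big(rs_r+\sum_j(s_j-s_r)_+\Big)=\kappa rK.$$
Since $|\det A_0|=1$, equation (10) gives
$$|\Delta_K(\nu)|\lesssim\max_{K-r\le k<K}e_{\mathcal G_\nu}(k)^r.$$
For each positive $\vartheta<\rho^{\kappa r}$, Lemma 3(b) therefore yields a graph with $R(\mathcal G_\nu)\ge\vartheta^{1/r}$. ∎

**Remark 1.** Output lanes have speed at most $1/2$, so $\kappa=1$ if and only if $q\ge r$. If $r\ge q+\sum_{\iota\le p}t_\iota$, then $\kappa=(p+q)/r$. The error system in the proof of [1, Theorem 1] has rate $\rho(\mathcal G)$ once $\rho(\mathcal G)$ is close to one. That rate is therefore optimal in the worst case. It can be kept when the exchange is reduced from $n+n_\omega$ to $r$ scalars, and it is lost under any further reduction.

## 3 Scalable output synchronization with a compact set of known frequencies

### 3.1 Problem formulation

Let $\Omega\subset\mathbb T$ be a known nonempty compact set that is invariant under conjugation. The disturbances are now
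$$\omega_i(k)=\operatorname{Re}\sum_{l=1}^\infty\hat\omega_{il}z_{il}^k,\qquad z_{il}\in\Omega,\qquad\sum_l|\hat\omega_{il}|<\infty.\tag{11}$$

**Problem 2.** *Find, if possible, an integer $q$ and a protocol (3) such that $y_i(k)-y_j(k)\to0$ for all $i,j$, every $\mathcal G\in\mathbb G$, all initial states of the agents and all disturbances (11).*

In addition to Assumption 1, we assume the following.

**Assumption 2.**

- *A2.1 No eigenvalue of $A$ lies in $\Omega$.*
- *A2.2 Some entry of $P_\omega(z)=G+C(zI-A)^{-1}E$ has no zero in $\Omega$.*

Condition A2.2 says that every frequency in $\Omega$ is visible in the output. The protocol design does not use it.

In this section, $e_{\mathcal G}(k)$ is the supremum of $\operatorname{diam}y(k)$ over $|x_i(0)|\le1$ and $\sum_l|\hat\omega_{il}|\le1$. For an integer $\tau\ge1$, the *settling time* $T(\tau,\varepsilon)$ is the least integer $K\ge1$ such that $e_{\mathcal G}(k)\le\varepsilon$ whenever $k\ge K$ and $\tau(\mathcal G)\le\tau$.

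**Definition 2.** *For $K\ge1$, let $\mathcal N(K)$ be the largest number of points of $\Omega$ at mutual arc distance at least $2\pi/K$. The set $\Omega$ is $\alpha$-regular if it carries a probability measure $\mu_0$ with*
$$ct^\alpha\le\mu_0\{z:|z-w|\le t\}\le c't^\alpha\qquad(w\in\Omega,\ 0<t\le1).$$

Thus $\mathcal N(K)$ counts the frequencies that can be resolved in time $K$. By maximality, $\Omega$ is covered by $\mathcal N(K)$ arcs of radius $2\pi/K$. The concentric open arcs of radius $\pi/K$ are disjoint. It follows that $\mathcal N(K)=o(K)$ if $|\Omega|=0$, and that $\mathcal N(K)$ is of order $K^\alpha$ if $\Omega$ is $\alpha$-regular.

### 3.2 Protocol design for a set of measure zero

Let $|\Omega|=0$. The design has four steps and uses $q=1$. The agents predict a block of future samples, compress it, perform hops on its coefficients, and apply the result when the block arrives.

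All estimates below refer to the normalized data in the definition of $e_{\mathcal G}$. By A2.1,
$$y_i^0=y_i^A+y_i^\Omega,\qquad y_i^A(k)=CA^k\bar x_i,\qquad|\bar x_i|\lesssim1,$$
where $y_i^\Omega$ is a sum of sinusoids with frequencies in $\Omega$ and total amplitude $\lesssim1$.

**Step 1: Designing a predictor**

The following lemma is proved in Appendix D.

**Lemma 4.** *If $\Omega\ne\mathbb T$, there is $c_0\in(0,1]$ with the following property. Let $K>n$, and let $0\le t<n$ or $K\le t\le(1+c_0)K$. Then some real polynomial $Q$ of degree less than $K$ satisfies $Q(A)=0$ and $\max_\Omega|Q(z)-z^t|\lesssim e^{-c_0K}$.*

If $Q(z)=\sum_jQ_jz^j$, then $\hat y_i^\Omega(t)=\sum_jQ_jy_i^0(j)$ estimates $y_i^\Omega(t)$ with error $\lesssim e^{-c_0K}$. For $t<n$, put $\theta_i^{A,t}=y_i^0(t)-\hat y_i^\Omega(t)$.

By the Cayley–Hamilton theorem and A1.1, $A^k=\sum_{t<n}\psi_t(k)A^t$ with $|\psi_t(k)|\lesssim k^n$ for $k\ge1$. Hence $\sum_{t<n}\psi_t(k)\theta_i^{A,t}$ estimates $y_i^A(k)$ with error $\lesssim k^ne^{-c_0K}$.

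Divide time into epochs by $K_{l+1}=K_l+\lfloor c_0K_l/4\rfloor$, where $K_0$ is a sufficiently large constant. Fix one epoch and write
$$K=K_l,\qquad H=K_{l+1}-K_l,\qquad M=4H\le c_0K.$$
The computation in this epoch uses the samples before time $K$. Its result is applied on $[K_{l+1},K_{l+2})\subset[K+H,K+3H)$.

**Step 2: Compressing the predicted block**

Fix $c_1\in(0,1]$ so small that $180pc_1K\le H/4$ in every epoch. Let $J=J(K)$ be the largest integer in $[1,K]$ with
$$J^2\mathcal N(K/J)\le c_1K.\tag{12}$$
It exists because $\mathcal N(K)=o(K)$, and $J\le\sqrt K$.

Convolve the indicator of $\{0,\dots,3H-1\}$ once with the uniform distribution on $\{0,\dots,\lceil H/2\rceil-1\}$, and $J$ times with the uniform distribution on $\{0,\dots,\lceil H/(2J)\rceil-1\}$. The resulting window $\varphi$ vanishes outside $[0,M)$ and equals one on $[H,3H)$. For each $M$-th root of unity $b$, set
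$$\theta_i^b=\frac1M\sum_{t=0}^{M-1}\varphi(t)\hat y_i^\Omega(K+t)b^{-t}.$$
Fourier inversion gives $\hat y_i^\Omega(k)=\sum_b\theta_i^bb^{k-K}$ on $[K+H,K+3H)$.

Measure arc distances in units of $2\pi/M$. If $z$ is at distance $x$ from $b$, every sum of consecutive powers of $z/b$ has modulus at most $2H/x$. Applying this to each factor of the window gives
$$\Big|\frac1M\sum_t\varphi(t)(z/b)^t\Big|\le\min\Big\{1,\ \frac2{x^2}\min\{1,4J/x\}^J\Big\}.\tag{13}$$

Let $x_b$ be the distance from $b$ to $\Omega$. Define the layers
$$\mathcal B_0=\{b:x_b\le1\},\qquad\mathcal B_s=\{b:2^{s-1}<x_b\le2^s\}\quad(s\ge1).$$
Only layers with $2^s\le K$ are nonempty. Summing (13) over a layer yields
$$\sum_{b\in\mathcal B_s}|\theta_i^b|\lesssim\begin{cases}2^{-s},&2^s\le16J,\\2^{-s}2^{-J},&2^s>16J.\end{cases}\tag{14}$$
The prediction error contributes $\lesssim Ke^{-c_0K}$ to this sum. It is absorbed because $2^s\le K$ and $J\le\sqrt K$.

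For $1\le X\le K$, the set $\Omega$ is covered by $\mathcal N(K/X)$ arcs of radius at most $X$ units. Therefore
$$\#\{b:x_b\le X\}\le5X\,\mathcal N(K/X).\tag{15}$$

**Step 3: Allocating the hops**

Every coefficient $\theta^b$ in layer $s$ receives
$$j_s=\Big\lfloor\frac{c_14^{-s}K}{\mathcal N(K)}\Big\rfloor+\begin{cases}J,&2^s\le16J,\\0,&2^s>16J\end{cases}$$
hops. By (15), the first terms add up to at most $10c_1K$. By (12) and (15) with $X=16J$, the second terms add up to at most $80c_1K$. Each coefficient consists of $2p$ real scalars, so these hops take at most $180pc_1K\le H/4$ steps on one exchange channel.

Each of the $np$ scalars in the $\theta^{A,t}$ receives $j_A=\lfloor H/(4np)\rfloor$ hops. All hops are thus finished by time $K+H/2\le K+H-\bar t$.

**Step 4: Obtaining the overall protocol**

Put $y^u(k)=0$ for $k<K_1$. For $K_{l+1}\le k<K_{l+2}$, put
$$y^u(k)=-\sum_s\sum_{b\in\mathcal B_s}b^{k-K}(I-D^{j_s})\theta^b-\sum_{t<n}\psi_t(k)(I-D^{j_A})\theta^{A,t}.\tag{16}$$
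This signal is real, because the layers are invariant under conjugation. By (6), agent $i$ knows $y_i^u(k)$ at least $\bar t$ steps in advance. It applies $v_i^\iota(k)=(U^{-1}y_i^u)^\iota(k+\ell_\iota)$ to the pre-compensator, and (5) gives $y_i=y_i^0+y_i^u$.

The hops need the starting values $\mathcal L\theta^b$ and $\mathcal L\theta^{A,t}$. By (6), agent $i$ also knows $(\mathcal Ly^u)_i$ from the earlier epochs. By induction it therefore knows $(\mathcal Ly^0)_i=\zeta_i-(\mathcal Ly^u)_i$ at all times before $K$. Applying the linear maps of Steps 1 and 2 to this signal gives the starting values. The construction is thus a protocol of the form (3) with $q=1$.

**Theorem 2.** *Consider the MAS (2) with disturbances (11), and let Assumptions 1 and 2 hold.*

1. *If $|\Omega|=0$, protocol (16) solves Problem 2 with $q=1$, and $e_{\mathcal G}(k)\to0$ for every $\mathcal G\in\mathbb G$.*
2. *If $|\Omega|>0$, no protocol (3) solves Problem 2, for any $q$.*
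3. *A protocol (3) with $R(\mathcal G)<1$ for all $\mathcal G\in\mathbb G$ exists if and only if $\Omega$ is finite.*

*For any fixed $\rho\in(0,1)$, the negative statements remain true when only graphs with $\rho(\mathcal G)\le\rho$ are admitted.*

**Theorem 3.** *Under the same assumptions, let $|\Omega|=0$. There is $\varepsilon_0>0$, depending only on the agent model and $\Omega$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

1. *For every protocol (3), the settling time $T=T(\tau,\varepsilon)$ is infinite or satisfies*
$$T\ge\frac{\tau\,\mathcal N(T)}{16(p+q)}.$$
*Conversely, there is a constant $c_\varepsilon$ such that protocol (16) has $e_{\mathcal G}(k)\le\varepsilon$ whenever $k\ge c_\varepsilon\tau(\mathcal G)(\mathcal N(k)+\log k)$.*
2. *If $\Omega$ is $\alpha$-regular with $0<\alpha<1$, then for fixed $q\ge1$ and $\varepsilon$ the optimal settling time is $\Theta(\tau^{1/(1-\alpha)})$. Protocol (16) attains this order for all $\tau$ at once.*
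3. *For such a set, put $\bar\alpha=(1-\alpha)/(2-\alpha)$. On every $\mathcal G\in\mathbb G$, protocol (16) gives*
$$e_{\mathcal G}(k)\le\exp(-ck^{\bar\alpha}/\tau(\mathcal G))\quad\text{for all large }k.$$
*For every protocol (3), there is a graph with $\tau(\mathcal G)=1$ on which*
$$e_{\mathcal G}(k)\ge\exp(-c'(p+q)k^{\bar\alpha})\quad\text{for infinitely many }k.$$

We prepare the lower bounds first. For $z\in\Omega$, take $\omega(k)=\hat\omega z^k$ and $x(0)=(zI-A)^{-1}E\hat\omega$, so that $y^0(k)=P_\omega(z)\hat\omega z^k$. By Assumption 2, these data can be chosen continuous and bounded in $z$, with one fixed component of $y^0(k)$ equal to $z^k$. Let $F_k(z,\nu)$ be the same component of $(\Phi(\nu)y^0)(k)$. By (10),
$$F_k(z,1)=z^k,\qquad|F_k(z,\nu)|\lesssim e_{\mathcal G_\nu}(k).\tag{17}$$

**Lemma 5.** *Let $\mu$ be a probability measure on $\Omega$. Suppose that the $K\times K$ matrix $\Gamma=[\int z^{a-b}d\mu]$ has $h\ge1$ eigenvalues that are at least $\sigma>0$. Then there is a polynomial $\Delta_K$ of degree at most $2(p+q)K$, with $\Delta_K(1)=1$, such that for all $\nu$*
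$$\max_{K\le k<2K}\int|F_k(z,\nu)|^2d\mu(z)\ge\frac{h\sigma}K|\Delta_K(\nu)|^{2/h}.\tag{18}$$

*Proof.* Define $\mathcal F(\nu):L^2(\mu)\to\mathbb C^K$ by $g\mapsto(\int F_k(\cdot,\nu)g\,d\mu)_{K\le k<2K}$. Then $\mathcal F(1)\mathcal F(1)^*=\Gamma$. The singular value decomposition gives isometries $X,Y$ defined on $\mathbb C^h$ such that $X^*\mathcal F(1)Y$ is diagonal with entries at least $\sqrt\sigma$. Set
$$\Delta_K(\nu)=\det(X^*\mathcal F(\nu)Y)\big/\det(X^*\mathcal F(1)Y).$$
Lemma 2, on the horizon $2K$, bounds its degree. The arithmetic–geometric mean inequality for the squared singular values gives
$$h\sigma|\Delta_K(\nu)|^{2/h}\le\|X^*\mathcal F(\nu)Y\|_{\rm Frob}^2\le\sum_{k=K}^{2K-1}\int|F_k|^2d\mu .$$
This implies (18). ∎

The next lemma is proved in Appendix E.

**Lemma 6.** *If $\Omega$ is $\alpha$-regular with $0<\alpha<1$, then for every large $K$ the hypothesis of Lemma 5 holds for some $\mu$, with $h\ge cK^{1-\bar\alpha}$ and $\sigma=\exp(-2K^{\bar\alpha})$.*

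*The proof of Theorem 2.* **Part 1.** Let $\tau=\tau(\mathcal G)$ and $K_{l+1}\le k<K_{l+2}$, so that $k/2\le K\le k$. By (16), up to a prediction error $\lesssim K^ne^{-c_0K}$, the output $y(k)$ equals
$$\sum_sD^{j_s}\sum_{b\in\mathcal B_s}b^{k-K}\theta^b+D^{j_A}\sum_{t<n}\psi_t(k)\theta^{A,t}.$$
Put $\Lambda=c_1K/(\tau\mathcal N(K))$. By (1), (14) and $\tau\ge1$, layer $s$ contributes
$$\lesssim2^{-J/\tau}\,2^{-s}\,2^{-4^{-s}\Lambda}$$
to the diameter. The sum of $x2^{-x^2}$ over $x=2^{-s}\sqrt\Lambda$, $s\ge0$, is bounded by an absolute constant. Therefore
$$e_{\mathcal G}(k)\lesssim2^{-J(K)/\tau}\sqrt{\frac{\tau\mathcal N(K)}K}+K^n2^{-cK/\tau}.\tag{19}$$
The right side tends to zero.

**Part 2.** Fix $\rho\in(0,1)$ and put $\vartheta=\rho^{3(p+q)}$. Suppose that $\mu,h,\sigma$ are given for all large $K$. Lemmas 3(b) and 5 then provide one $\nu$ with $|\nu|<\rho$ such that
$$\max_{K\le k<2K}\int|F_k(z,\nu)|^2d\mu\ge\frac{h\sigma}K\vartheta^{2K/h}\quad\text{for infinitely many }K.\tag{20}$$

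Take for $\mu$ the normalized Lebesgue measure on $\Omega$. Then $\operatorname{tr}\Gamma=K$, and Parseval's identity gives $\Gamma\le I/|\Omega|$. Hence at least $|\Omega|K/2$ eigenvalues are at least $1/2$, and (20) gives
$$\limsup_{k\to\infty}\int|F_k(z,\nu)|^2d\mu\ge\tfrac14|\Omega|\,\vartheta^{4/|\Omega|}>0.\tag{21}$$

Suppose that the protocol synchronizes $\mathcal G_\nu$ for all admissible data. By (10) and superposition, $\sum_lg_lF_k(z_l,\nu)\to0$ for all $z_l\in\Omega$ and all absolutely summable $(g_l)$. The uniform boundedness principle on $\ell^1(\Omega)$ gives $\sup_{k,z}|F_k(z,\nu)|<\infty$. Also $F_k(z,\nu)\to0$ for each $z$. Dominated convergence contradicts (21).

**Part 3.** If $\Omega$ is finite, the signals (11) are outputs of a finite exosystem, and Theorem 1 applies.

If $\Omega$ is infinite, choose distinct $z_1,z_2,\ldots\in\Omega$, and let $\mu$ be uniform on the first $h$ of them. For $K=h$ the matrix $\Gamma$ is positive definite, with least eigenvalue $\sigma_h>0$. By interlacing, $\Gamma$ has $h$ eigenvalues at least $\sigma_h$ for all $K\ge h$.

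Let $h=h(K)\le K$ tend to infinity so slowly that $\log(1/\sigma_h)=o(K)$. The right side of (20) is then $e^{-o(K)}$. By (17), $R(\mathcal G_\nu)\ge1$. ∎

*The proof of Theorem 3.* **Part 1.** Let $\mu$ be uniform on $\mathcal N=\mathcal N(K)$ points $z_a\in\Omega$ at mutual arc distance at least $2\pi/K$. For such points, the large sieve inequality [15] states that
$$\sum_a\Big|\sum_{k<K}g_kz_a^k\Big|^2\le2K\sum_{k<K}|g_k|^2 .$$
Thus $\Gamma\le(2K/\mathcal N)I$. Since $\Gamma$ has trace $K$ and rank at most $\mathcal N$, it has $h\ge\mathcal N/4$ eigenvalues that are at least $\sigma=K/(2\mathcal N)$. In particular, $h\sigma/K\ge1/8$.

Put $\rho=2^{-1/\tau}$. Lemma 3(a) gives $\nu$ with $|\nu|=\rho^2$ and $|\Delta_K(\nu)|\ge\rho^{4(p+q)K}$. Lemma 1 gives $\tau(\mathcal G_\nu)\le\tau$. By (17) and (18),
$$\max_{K\le k<2K}e_{\mathcal G_\nu}(k)\ge c\,2^{-16(p+q)K/(\tau\mathcal N(K))}.$$
Taking $\varepsilon_0=c/2$ and $K=T$ proves the lower bound. The upper bound follows from (19), because $k/2\le K\le k$ and $\mathcal N$ is nondecreasing.

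**Part 2.** Insert $cK^\alpha\le\mathcal N(K)\le c'K^\alpha$ into part 1.

**Part 3.** Condition (12) gives $J(K)\ge cK^{\bar\alpha}$, so the upper bound follows from (19). For the lower bound, use Lemma 6 in (20) with $\rho=1/2$. Since $K/h\lesssim K^{\bar\alpha}$, the right side of (20) is at least $\exp(-c'(p+q)K^{\bar\alpha})$. Now apply (17). ∎

**Remark 2.** The obstruction in Theorem 2 comes from limited communication. Lemma 4 predicts every band $\Omega\ne\mathbb T$ with exponentially small error. If $q$ could grow linearly with time, the $O(K)$ predicted samples and the $\theta^{A,t}$ could all receive $\lfloor H/2\rfloor$ hops in parallel. The error would then be $\lesssim K^n2^{-cK/\tau}$.

**Remark 3.** Both constructions use a common clock, zero initial protocol states, an exact model and exact arithmetic. Protocol (16) also needs growing memory. Their purpose is to show that the lower bounds are sharp within the class (3). The lower bounds use weighted graphs, as permitted in [1]. Nonlinear protocols and introspective agents are not covered.

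## 4 Numerical examples

We evaluate the results for the homogeneous example of [1]. The numbers are computed from the theorems and are not simulations. The agent is
$$A=\begin{pmatrix}1&1&0\\0&1&1\\0&0&1\end{pmatrix},\quad B=\begin{pmatrix}0\\0\\1\end{pmatrix},\quad E=\begin{pmatrix}1&0\\0&1\\1&1\end{pmatrix},\quad C=(1\ \ 0\ \ 0),\quad G=(1\ \ 1).$$

### 4.1 Finitely many frequencies

Let $S=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The pair $(C,A)$ is observable and $P_\omega(\mathrm i)(1,\mathrm i)^{\mathsf T}=(1+\mathrm i)/2\ne0$. Hence $r=5$ and $\rho_s=0$. The output channel has latency $4$, and (8) gives the following exponents.

| $q$ | 0 | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|---|
| $\kappa$ | $1/5$ | $2/5$ | $11/20$ | $7/10$ | $17/20$ | $1$ |

The five scalars exchanged in [1] are exactly what the rate $\rho$ requires.

### 4.2 Infinitely many frequencies

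The first entry of $P_\omega$ is $1+(z-1)^{-1}+(z-1)^{-3}$. Its zeros are approximately $-0.466$ and $1.233\pm0.793\,\mathrm i$, so none lies on $\mathbb T$.

Let $\Omega$ consist of the middle-thirds Cantor set in the arc with angles $[\pi/3,2\pi/3]$, together with its conjugate. Assumption 2 holds and $\alpha=\log2/\log3$. One scalar gives exact synchronization, with optimal decay exponent $\bar\alpha\approx0.270$ and settling-time exponent $1/(1-\alpha)\approx2.71$. If $\Omega$ is enlarged to the two full arcs, no finite number of scalars suffices.

## 5 Conclusion

For identical non-introspective agents and linear protocols of the form (3), the design of [1] is optimal in two respects under the stated assumptions. Its worst-case rate on slowly mixing graphs cannot be improved, and finite frequency sets are the only ones that allow exponential convergence. Exact synchronization itself extends to all compact frequency sets of measure zero, with a single exchanged scalar, and to no other compact sets. For regular sets, the dimension determines both the error decay and the settling time.

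## Appendices

### A The proof about the test graphs (Lemma 1)

Write $\nu=\nu_0+\nu_1\xi$, where $\nu_0,\nu_1>0$, $\nu_0+\nu_1\le\rho$ and $\xi$ is a root of unity. If $\nu$ is real, any small $\nu_0\ne\nu$ works. Otherwise $\arg(\nu-\nu_0)$ is continuous and strictly monotone in $\nu_0$, so it is a rational multiple of $\pi$ for arbitrarily small $\nu_0$.

Choose $N\ge3$ with $\xi^{N-1}=1$, and arrange the nodes $1,\dots,N-1$ in a ring. For $i<N$, row $i$ of $D$ has the entry $\nu_0$ on the diagonal, $\nu_1$ at the next node of the ring, and $1-\nu_0-\nu_1$ at node $N$. Let $d_{NN}=1$. This matrix arises from $a_{ij}=d_{ij}/d_{ii}$ for $j\ne i$, with $\bar d_{\rm in}(i)=\sum_ja_{ij}$.

Node $N$ is a root. Every row puts mass at least $1-\rho$ on it, so $\beta(1)\le\rho$. The eigenvalues other than $1$ have modulus at most $\nu_0+\nu_1$. Finally, take $w_i=\xi^{i-1}$ for $i<N$ and $w_N=0$. ∎

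### B The proof about the degree of the determinant (Lemma 2)

Put $\lambda=1-\nu$. Stack the channel values $(\tilde y(k),\eta(k))$ for $k<K$ into a vector $\mathbf y$, and stack $(\tilde y^0(k),0)$ into $\mathbf y^0$. Then
$$\mathbf y=\mathbf y^0+\lambda Z\mathbf y,$$
where $Z$ does not depend on $\lambda$. Its entry in row $(k,\iota)$ and column $(k',\iota')$ vanishes unless $k'\le k-t_\iota$. In particular, $\det(I-\lambda Z)=1$. For suitable constant matrices $X$ and $Y$, the determinant in the lemma is
$$\det\big(X(I-\lambda Z)^{-1}Y\big)=(-1)^h\det\begin{pmatrix}I-\lambda Z&Y\\X&0\end{pmatrix},$$
which is a polynomial.

Multiply row $(k,\iota)$ by $|\lambda|^{-sk}$ and column $(k,\iota)$ by $|\lambda|^{sk}$. This does not change the determinant. As $|\lambda|\to\infty$, row $(k,\iota)$ now has norm $O(|\lambda|^{(1-st_\iota)_+})$, and each of the last $h$ rows has norm $O(|\lambda|^{sK})$. Hadamard's inequality gives the degree bound. ∎

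### C The proof about the growth of polynomials (Lemma 3)

This is the classical Bernstein argument. Put $u_K=K^{-1}\log|\Delta_K|$. Outside any disc with center $\nu_0$, the function $u_K(\nu)-\gamma\log|\nu-\nu_0|$ is subharmonic and bounded above. It therefore obeys the maximum principle there. Taking $\nu_0=0$ and evaluating at $\nu=1$ gives (a).

Suppose that (b) fails. Then the closed sets
$$\{\nu:|\Delta_K(\nu)|\le\vartheta^K\text{ for all }K\ge K'\},$$
indexed by large integers $K'$, cover the disc $|\nu|<\rho$. By Baire's theorem, one of them contains a disc. The maximum principle outside that disc bounds $u_K$ from above on $|\nu|\le1$, uniformly in large $K$.

For $\rho'<\rho$, let $\varpi$ be the harmonic measure of the region $|\nu|>\rho'$ at the point $1$. Since $u_K(1)=0$, Poisson's inequality gives $\gamma\log\rho'\le\int u_K\,d\varpi$. Fatou's lemma now gives $\gamma\log\rho'\le\log\vartheta$. Letting $\rho'\to\rho$ contradicts $\vartheta<\rho^\gamma$. ∎

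### D The proof about the predictor (Lemma 4)

We use the Bernstein–Walsh theorem [16, Section 6.3] in the following form. Let $\Omega$ be compact with connected complement, and let $\mathcal O\supset\Omega$ be open. There are $c$ and $\vartheta<1$ such that every bounded holomorphic $f$ on $\mathcal O$ is approximated on $\Omega$, within $c\vartheta^m\sup_{\mathcal O}|f|$, by a polynomial $W$ of degree at most $m$. The uniformity in $f$ follows from the usual statement by the uniform boundedness principle.

Let $\chi$ be the characteristic polynomial of $A$, and put $\chi^*(w)=w^n\chi(1/w)$. Neither vanishes on $\Omega$. Choose $\mathcal O\subset\{1/2<|w|<2\}$ on which both are bounded away from zero, and take $m=K-1-n$.

For $t<n$, approximate $f(z)=z^t/\chi(z)$ and set $Q=\chi W$. The error is $\lesssim\vartheta^K$.

For $t\ge K$, approximate $f(w)=w^{K-1-t}/\chi^*(w)$ and set $Q(z)=\chi(z)z^mW(1/z)$. Then
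$$Q(z)-z^t=\chi(z)z^m\big(W(1/z)-f(1/z)\big),$$
and its modulus on $\Omega$ is $\lesssim\vartheta^K2^{t-K}$.

Both errors are $\lesssim e^{-c_0K}$ if $c_0$ is small enough, and $Q(A)=0$ in both cases. Since $\Omega$ is invariant under conjugation, the coefficients of $Q$ may be replaced by their real parts. ∎

### E The proof about regular sets (Lemma 6)

Put $J=K^{\bar\alpha}$, $\delta=J/K$ and $\varrho=1-\delta$, with $K$ so large that $\delta\le1/2$. For $z,w\in\mathbb T$, define
$$g(z,w)=\log\frac{|1-\varrho^2z\bar w|}{\varrho|z-w|}\le\frac12\log\Big(1+\frac{16\delta^2}{|z-w|^2}\Big).$$
The inequality follows from $|1-\varrho^2z\bar w|^2=(1-\varrho^2)^2+\varrho^2|z-w|^2$. For $w\in\Omega$, regularity gives
$$\int g(z,w)\,d\mu_0(z)\le\int_0^\infty c't^\alpha\frac{16\delta^2}{t(t^2+16\delta^2)}\,dt=c_2\delta^\alpha .$$
Let $h=\lfloor J\delta^{-\alpha}/(2c_2)\rfloor$. Since $J\delta^{-\alpha}=K/J$, the number $h$ is of order $K^{1-\bar\alpha}$.

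Choose Fekete points $z_1,\dots,z_h\in\Omega$, that is, points minimizing $\sum_{a\ne b}g(z_a,z_b)$. They exist by lower semicontinuity, and they are distinct. Each $z_a$ minimizes $\sum_{b\ne a}g(\cdot,z_b)$ over $\Omega$. Comparison with the $\mu_0$-average gives $\sum_{b\ne a}g(z_a,z_b)\le J/2$.

The rescaled Blaschke product
$$B_a(z)=\prod_{b\ne a}\frac{\varrho(z-z_b)}{1-\varrho^2z\bar z_b}$$
is bounded by one on $|z|\le1/\varrho$. It vanishes at $z_b$ for $b\ne a$, and $|B_a(z_a)|\ge e^{-J/2}$. By Cauchy's estimate, the Taylor coefficients $Q_{ak}$ of $B_a/B_a(z_a)$ satisfy $|Q_{ak}|\le e^{J/2}\varrho^k$.

For $0\le k<K$, form the $h\times K$ matrix $Q=[Q_{ak}]$ and the $K\times h$ matrix $W=[z_b^k]$. Each entry of $QW-I$ is, up to sign, the tail of a Taylor series. Its modulus is at most $e^{J/2}\varrho^K/\delta\le e^{-J/2}/\delta$. Hence $\|QW-I\|\le1/2$ for large $K$.

Since $\|Q\|\le\sqrt{hK}\,e^{J/2}$, all $h$ singular values of $W$ are at least $e^{-J/2}/(2\sqrt{hK})$. If $\mu$ is uniform on the $z_a$, then $\Gamma=WW^*/h$. This matrix has $h$ eigenvalues that are at least $e^{-J}/(4h^2K)$, which exceeds $e^{-2J}$ for large $K$. ∎
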